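# The Exact Limit of Step Size Acceleration for a Hybrid Tseng Algorithm on Linear Split Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far a change of step sizes can speed up Song's hybrid inertial algorithm for split equilibrium problems when the problem is a consistent linear equation $Ax=b$. The answer is an explicit exponent $\beta$. It equals $3/4$ for unrestricted steps and lies strictly between $3/4$ and $1$ for steps in a geometric grid. Suppose that the viscosity weights are at most $1/3$ and the inertial weights are summable and at most $1/6$. Then one problem, in which $A^*A$ has condition number $\kappa$, forces every step size rule to use $\Omega(\kappa^\beta\log(1/\varepsilon))$ iterations for small $\varepsilon$. With both weights equal to zero, a new search attains this bound. It needs no spectral information, and all its steps pass the original Armijo-like test. The original rule can need order $\kappa$ iterations. For unbounded $A$ and zero weights, suitable steps give strong convergence to the minimum-norm solution $q$ whenever $\sum_n\|(A^*A)^nq\|^{-\beta/n}=\infty$. This growth condition is sharp.

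**Keywords:** split equilibrium problem; Tseng's extragradient method; Armijo-like step size rule; lower bound; quasi-analytic vector

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$. Given monotone bifunctions $F_1$ on $C$ and $F_2$ on $Q$, and a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, the Split Equilibrium Problem (SEP) asks for $z\in C$ with $Az\in Q$ and

$$F_1(z,v)\ge0\quad\forall v\in C,\qquad F_2(Az,w)\ge0\quad\forall w\in Q.$$

Building on Kazmi and Rizvi [2], Jolaoso and Karahan [3] and Tseng [4], Song [1] proposed the following method. Here $T_r^F$ is the resolvent of $F$, $\tilde T=A^*(I-T_{r_n}^{F_2})A$, $f$ is a contraction, and $S_n$ is a relaxation of a demimetric mapping $S$.

**Algorithm 1** ([1], Algorithm 3). Fix $\zeta>0$ and $l,\delta\in(0,1)$, and compute

$$\begin{aligned}
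u_n&=x_n+\mu_n(x_n-x_{n-1}), & y_n&=T_{r_n}^{F_1}(u_n-\lambda_n\tilde Tu_n),\\
z_n&=y_n-\lambda_n(\tilde Ty_n-\tilde Tu_n), & x_{n+1}&=S_n(\alpha_nfx_n+(1-\alpha_n)z_n),
\end{aligned}$$

where $\lambda_n$ is the largest of $\zeta,\zeta l,\zeta l^2,\dots$ that passes the test

$$\lambda_n\|\tilde Ty_n-\tilde Tu_n\|\le\delta\|u_n-y_n\|.\tag{1}$$

Song proved strong convergence, using a lower bound of order $\min\{\zeta,\|A\|^{-2}\}$ for $\lambda_n$. We ask how much a better choice of $\lambda_n$ can gain, and whether $\|A\|$ must be finite. We answer both questions for linear equations, where the computation of $z_n$ is an extragradient step [5].

For the gradient method on a quadratic with condition number $\kappa$, Chebyshev steps reduce the iteration count from order $\kappa$ to order $\kappa^{1/2}$ [6]. Recursive orderings of long and short steps go back to Lebedev and Finogenov [7] and also underlie the silver steps of [8]. Unknown smoothness constants are considered in [9]. The extragradient method behaves differently, because its error polynomials have all their zeros on the rays $\arg s=\pm\pi/3$.

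The closest earlier work is by Wu, Zheng, Cai and Luo [10]. For biaffine games, whose operator is skew, they use a prescribed power-law schedule with a base-2 structure. They obtain the rate $O(N^{-2/3+\varepsilon})$ and a nearly matching lower bound. We take the idea of power-law extragradient steps from them. The value $3/4$ below is also suggested by Markov inequalities for polynomials with restricted zeros [11].

For unbounded $B$, the conditions $\sum\|B^nq\|^{-1/n}=\infty$ and $\sum\|B^nq\|^{-1/(2n)}=\infty$ define quasi-analytic vectors [12] and Stieltjes vectors [13]. Caruso and Michelangeli [14] studied conjugate gradients for such operators.

We identify an exponent $\beta=\beta(l)$ with three properties.

- With small weights and summable inertia, no rule with steps in the grid $\zeta l^{\mathbb Z}$ improves on $\kappa^\beta\log(1/\varepsilon)$ iterations, even if it knows the whole problem (Theorem 1).
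- With $\alpha_n=\mu_n=0$, an adaptive search that obeys (1) attains this order, with no loss in the exponent and no extra logarithm (Theorem 2).
- The same exponent gives the sharp growth condition on $\|(A^*A)^nq\|$ for unbounded $A$ (Theorem 3).

Example 1 shows that taking the largest admissible step forfeits this acceleration.

## 2. Preliminaries

Let $A$ be closed and densely defined, and put $B=A^*A$. Let $q\ne0$ be orthogonal to $\ker A$ and belong to the domain of every power of $B$. Put $b=Aq$. By the *linear problem* $(A,q)$ we mean the data

$$C=\mathcal H_1,\quad Q=\{b\},\quad F_1=F_2=0,\quad S=I,\quad fx=\alpha x,\quad x_0=x_1=0,$$

where $\alpha\in[0,1)$. Then $q$ is the minimum-norm solution, $T_r^{F_1}=I$, and $\tilde Tx=B(x-q)$. The test (1) becomes

$$\lambda_n\|B\tilde Tu_n\|\le\delta\|\tilde Tu_n\|.\tag{2}$$

Moreover, $z_n-q=\phi(\lambda_nB)(u_n-q)$, where

$$\phi(t)=1-t+t^2.$$

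For $t\ge0$, we have $\phi(t)\le1$ if and only if $t\le1$. We also have

$$\tfrac34\max\{1,t^2\}\le\phi(t)\le\max\{1,t^2\},\qquad \phi(t)\ge e^{-t},\qquad t\phi'(t)\le3\phi(t),\tag{3}$$

and $\phi(t)\le e^{-t/2}$ for $t\le1/2$.

From now on, the steps in Algorithm 1 are arbitrary positive numbers unless a rule is specified. The value of $\mu_1$ has no effect, so we set it to zero. Our lower bounds assume:

**(P)** $\ 0\le\alpha_n\le1/3$, $\ 0\le\mu_n\le1/6$, and $\bar\mu:=\sum_n\mu_n<\infty$.

This covers the weights $\alpha_n=1/(2n+1)$ and $\mu_n=1/(2n^2+n)$ used in the experiments of [1].

We can write $q-x_n=P_n(B)q$ and $q-u_n=p_n(B)q$. The polynomials satisfy $P_0=P_1=1$ and

$$p_n=P_n+\mu_n(P_n-P_{n-1}),\qquad P_{n+1}(s)=\epsilon_n+\alpha\alpha_nP_n(s)+(1-\alpha_n)\phi(\lambda_ns)p_n(s),\tag{4}$$

with $\epsilon_n=(1-\alpha)\alpha_n$.

**Lemma 1.** *Under (P), $p_n\ge\frac23P_n>0$ on $[0,\infty)$. For each $N$ there are $w_1,\dots,w_N\in[0,1]$ such that, for all $s\ge0$,*

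$$\log P_{N+1}(s)\ge\sum_{n=1}^Nw_n\log\phi(\lambda_ns)-3\bar\mu.$$

**Proof.** If $p_n\ge\frac23P_n>0$, then (3) and (4) give $P_{n+1}\ge P_n/3$. Hence $p_{n+1}\ge(1-2\mu_{n+1})P_{n+1}$, and the first assertion follows by induction.

The three coefficients $\epsilon_n$, $\alpha\alpha_n$ and $1-\alpha_n$ sum to one. Concavity of the logarithm and $\log(1-2\mu_n)\ge-3\mu_n$ give

$$\log P_{n+1}(s)\ge(1-\epsilon_n)\log P_n(s)+(1-\alpha_n)\big(\log\phi(\lambda_ns)-3\mu_n\big).$$

Iterating proves the second assertion. $\square$

In particular, $\tilde Tx_n$ and $\tilde Tu_n$ never vanish. The inequality in the next lemma is the linear case of [1], Lemma 12.

**Lemma 2.** *Let $\alpha_n=\mu_n=0$, and suppose that every step passes (1). Then*

$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-(1-\delta^2)\lambda_n^2\|\tilde Tx_n\|^2.\tag{5}$$

*If also $\liminf\|\tilde Tx_n\|=0$ and all $P_n$ are at most $1$ on a fixed interval $[0,s_1]$ with $s_1>0$, then $x_n\to q$.*

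**Proof.** Inequality (5) follows from (2) and the identity $1-\phi(t)^2=2t(1-t)^2+t^2-t^4$. For $0<\eta\le s_1$, the spectral theorem gives

$$\|x_n-q\|\le\|\mathbf 1_{[0,\eta]}(B)q\|+\|\tilde Tx_n\|/\eta.$$

The first term tends to zero with $\eta$, because $q\perp\ker B$. The left side is nonincreasing in $n$, so it tends to zero. $\square$

We next define the exponent. Put $G_l=\{l^j:j\in\mathbb Z\}$ for $0<l<1$. To include unrestricted steps, we allow $l=1$ and put $G_1=(0,\infty)$ and $\beta(1)=3/4$.

**Lemma 3.** *For $0<l<1$, put*

$$\Theta(\beta,s)=\sum_{j\in\mathbb Z}(l^js)^{-\beta}\log\phi(l^js),\qquad 0<\beta<1,\ s>0.$$

*There is exactly one $\beta=\beta(l)$ with $\max_s\Theta(\beta,s)=0$, and $3/4<\beta(l)<1$. If $l\ge1/2$, then*

$$\beta(l)-\frac34\le\frac1{10}\exp\Big(-\frac{2\pi^2}{3\log(1/l)}\Big).$$

For the value $l=1/2$ used in [1], this gives $0.75<\beta<0.75001$.

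**Proof.** For $0<\operatorname{Re}z<1$ and $|\arg w|<\pi$, we have the classical formula

$$\int_0^\infty t^{-z-1}\log(1+wt)\,dt=\frac{\pi w^z}{z\sin\pi z}.$$

Taking $w=e^{\pm2\pi i/3}$ gives

$$\mathcal M(z):=\int_0^\infty t^{-z-1}\log\phi(t)\,dt=\frac{2\pi\cos(2\pi z/3)}{z\sin\pi z}.\tag{6}$$

Put $\eta=\log(1/l)$. The function $\Theta$ is continuous and $\eta$-periodic in $\log s$, with Fourier coefficients $\eta^{-1}\mathcal M(\beta+2\pi ik/\eta)$. It is strictly decreasing in $\beta$, since $\log t$ and $\log\phi(t)$ have the same sign.

At $\beta=3/4$, its mean vanishes and its first Fourier coefficient does not. Its maximum is therefore positive. As $\beta\uparrow1$, the sum of its positive terms stays bounded, while each term with $t=l^js\le1/2$ is at most $-t^{1-\beta}/2$. Thus $\Theta\to-\infty$ uniformly in $s$. This proves the first assertion.

At a zero of $\Theta$, the Fourier series gives

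$$-\mathcal M(\beta)\le\sum_{k\ne0}|\mathcal M(\beta+2\pi ik/\eta)|.$$

We have $|\mathcal M(\beta+iy)|\le2\pi\cosh(2\pi y/3)/(y\sinh\pi y)$. For $l\ge1/2$, the sum is therefore at most $\frac32e^{-2\pi^2/(3\eta)}$. On the other hand, with $d=\beta-3/4\in(0,1/4)$,

$$-\mathcal M(\beta)\ge2\sqrt2\,\pi\sin(2\pi d/3)\ge17d.$$

The estimate follows. $\square$

Fix $l\in(0,1]$ and write $\beta=\beta(l)$. For $u>0$, let $h(u)$ be the largest element of $G_l$ not exceeding $u^{-1/\beta}$. Then $h$ is nonincreasing. With $\log_+=\max\{\log,0\}$, we have

$$lu^{-1/\beta}\le h(u)\le u^{-1/\beta},\qquad \int_0^\infty\log_+\frac{h(u)}K\,du\le\frac{K^{-\beta}}\beta\quad(K>0).\tag{7}$$

Both our upper and our lower bounds come from the following lemma.

**Lemma 4.** *There is $s_*\ge1$ such that*

$$\int_0^\infty\log\phi(sh(u))\,du\le0\quad\text{for all }s>0,\tag{8}$$

$$\int_0^1\log\phi(sh(u))\,du\ge0\quad\text{for all }s\in s_*G_l.\tag{9}$$

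**Proof.** For $l=1$, the integral in (8) is $\beta s^\beta\mathcal M(3/4)=0$, and we take $s_*=1$. For $l<1$, the set $\{h=l^j\}$ has measure $(1-l^\beta)l^{-\beta j}$. The integral is then $(1-l^\beta)s^\beta\Theta(\beta,s)\le0$, and we take a zero $s_*\ge1$ of $\Theta(\beta,\cdot)$.

In both cases, equality holds in (8) on $s_*G_l$. The integrand is nonnegative on an initial interval and nonpositive afterwards, which gives (9). $\square$

## 3. Main Results

Fix $\zeta>0$ and $\delta\in(0,1)$, and put

$$m=1+\Big\lceil\frac{48}{l^2\delta}\Big\rceil,\qquad D=\Big\lceil\frac2l\sum_{i\ge1}i^{-1/\beta}\Big\rceil.$$

The constants $c_1,c_2,\dots$ depend only on $l$ and $\delta$.

Consider a finite binary tree in which every node has zero or two children. Label its root by a pair $(a,\theta)$ with $a>0$ and $0\le\theta<1$. The left and right children of a node $(a,\theta)$ receive the labels $(2a,\theta/2)$ and $(2a,(1+\theta)/2)$. Define the *schedule* of a node recursively.

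- The schedule of a leaf $(a,\theta)$ consists of $D$ copies of $h(a)$.
- The schedule of any other node $(a,\theta)$ consists of the schedules of its left and right children, followed by its own steps $h(a(k+\theta))$ for $k=2m-1,2m-2,\dots,m$.

The schedule of a tree is that of its root.

For fixed $a$, take the tree with root $(2^{-d}a,0)$ and all leaves at depth $d$. Its schedule is an initial segment of the one for $d+1$. These schedules therefore define an infinite sequence $\tau_1(a),\tau_2(a),\dots$ in $G_l$.

**Algorithm 2: The restarted search.**

**Initialization:** Set $x_1=0$, $n=k=a=1$ and $R=\|\tilde Tx_1\|$.

**Step 1.** Put $\lambda_n=\zeta\tau_k(a)$, $u_n=x_n$ and $y_n=x_n-\lambda_n\tilde Tx_n$. If (1) fails, set $a:=2a$, $k:=1$, $R:=\|\tilde Tx_n\|$, and repeat Step 1.

**Step 2.** Put $x_{n+1}=y_n-\lambda_n(\tilde Ty_n-\tilde Tx_n)$.

**Step 3.** If $\|\tilde Tx_{n+1}\|\le R/2$, set $k:=1$ and $R:=\|\tilde Tx_{n+1}\|$. Otherwise set $k:=k+1$. Increase $n$ by one and go to Step 1.

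This is Algorithm 1 with $\alpha_n=\mu_n=0$ and a different choice of steps in $\zeta G_l$. The steps may exceed $\zeta$. Adaptive restarting is a familiar device; see [15].

The analysis uses the convergent products

$$\Psi_{a,y}(s)=\prod_{i\ge1}\phi\big(sh(a(y+i))\big).$$

**Lemma 5.** *If $a,s>0$ and $y\ge m-1$, then $\Psi_{a,y}(s)\le1$ and $sh(ay)\Psi_{a,y}(s)\le\delta/2$.*

**Proof.** Put $v=ay$, $t=sh(v)$ and $g(u)=\log\phi(sh(u))$. The function $\log\phi(\min\{sh(u),1/2\})$ is nondecreasing in $u$ and takes values in $[\log\frac34,0]$. Subtracting it from $g$ leaves a nonincreasing function. Comparing sums with integrals for these two parts gives

$$\log\Psi_{a,y}(s)\le\log\frac43+\frac1a\int_v^\infty g(u)\,du.$$

We claim that

$$\int_v^\infty g(u)\,du\le-\frac{l^2}{16}\,v\log(1+t).\tag{10}$$

Put $\chi=(2/l)^\beta\in[1,2/l]$.

*Case 1: $t\le1$.* Here $g\le0$ on $[v,\infty)$. On $[\chi v,2\chi v]$, (7) gives $l^2t/8\le sh(u)\le t/2$, so $g(u)\le-l^2t/16$. This proves (10).

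*Case 2: $t>1$.* Here $g\ge0$ on $(0,v]$. On $(0,v/\chi]$, we have $sh(u)\ge2t$, so $g(u)\ge\log(1+t)$. By (8), $\int_v^\infty g\le-\int_0^vg$, and (10) follows.

The choice of $m$ and Bernoulli's inequality now give

$$\Psi_{a,y}(s)\le\frac43(1+t)^{-3/\delta}\le\frac\delta{2t}.$$

This proves the second assertion, and also the first when $t\ge1$. When $t<1$, every factor of the product is at most $1$. $\square$

For a finite list of steps $\tau$, its *product* is $\Pi(s)=\prod_\tau\phi(\tau s)$.

**Lemma 6.** *Consider a labelled tree and a number $s\ge0$.*

1. *If $sh(a)\le1/2$ for every leaf $(a,\theta)$, then every initial segment of the schedule has $\Pi(s)\le1$.*
2. *If $sh(a)\le\delta/2$ for every leaf, then every initial segment followed by a step $\tau$ satisfies $\tau s\Pi(s)\le\delta/2$.*

*Moreover, for all $a>0$ and $k\ge1$,*

$$k\le c_1a\max_{i\le k}\tau_i(a)^\beta.\tag{11}$$

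**Proof.** We prove (1) and (2) by induction on the tree. Under the hypothesis of (1), we also prove that the whole schedule of a node $(a,\theta)$ has product at most $\Psi_{a,m-1+\theta}(s)$.

For a leaf, the two assertions are immediate. The additional claim follows from (3), (7) and the choice of $D$:

$$\phi(sh(a))^D\le e^{-Dsh(a)/2}\le\exp\Big(-s\sum_{i\ge1}(ai)^{-1/\beta}\Big)\le\Psi_{a,m-1+\theta}(s).$$

For any other node, the induction hypothesis covers the steps in both children's schedules, since the left schedule has product at most $1$. After these two schedules, the product is at most

$$\Psi_{2a,m-1+\theta/2}(s)\,\Psi_{2a,m-1+(1+\theta)/2}(s)=\Psi_{a,2m-1+\theta}(s).$$

Also $\phi(sh(ay))\Psi_{a,y}(s)=\Psi_{a,y-1}(s)$. Hence the product just before the step $h(a(k+\theta))$ is at most $\Psi_{a,k+\theta}(s)$, and the final product is at most $\Psi_{a,m-1+\theta}(s)$. Lemma 5 completes the induction.

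For (11), the tree of depth $d$ used to define $\tau_i(a)$ has at most $(D+m)2^d$ steps. One of them is at least $h(ma2^{-d})$. If $k\ge D+m$, choose the largest $d$ with $(D+m)2^d\le k$. Otherwise use $\tau_1(a)=h(a)$. In both cases, (7) gives (11) with $c_1=2m(D+m)/l$. $\square$

**Theorem 1 (lower bound).** *Let $\kappa\in G_l$ with $\kappa\ge1$. There is a linear problem with $\|B\|\|B^{-1}\|=\kappa$ and $\zeta\|B\|\ge1$ that has the following property. Under (P), for every sequence of steps in $\zeta G_l$, Algorithm 1 satisfies*

$$\|x_{N+1}-q\|\ge\exp(-4N\kappa^{-\beta}-3\bar\mu)\,\|q\|\qquad\text{for all }N\ge0.$$

*For $l<1$, the problem can be taken in dimension $1+\log_{1/l}\kappa$.*

**Proof.** On $L^2(0,1)$, take $q\equiv1$ and let $A$ be multiplication by $\sqrt\sigma$, where

$$\sigma(u)=\zeta^{-1}s_*\min\{h(u),\kappa\}.$$

Then $B$ has the stated norm properties. By (3), $\log\phi(t')-\log\phi(t)\le3\log(t'/t)$ for $t'\ge t>0$. Thus (9) and (7) give, for every $\lambda\in\zeta G_l$,

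$$\int_0^1\log\phi(\lambda\sigma(u))\,du\ge-3\int_0^1\log_+\frac{h(u)}\kappa\,du\ge-4\kappa^{-\beta}.$$

Jensen's inequality and Lemma 1 yield

$$\|x_{N+1}-q\|\ge\exp\int_0^1\log P_{N+1}(\sigma(u))\,du\ge\exp(-4N\kappa^{-\beta}-3\bar\mu).$$

For $l<1$, restrict to the functions that are constant on each level set of $\sigma$. $\square$

**Theorem 2 (matching upper bound).** *Consider a linear problem with $A$ bounded, and put $L=\max\{\|A\|^2,1/\zeta\}$. Algorithm 2 rejects at most $1+\log_2(2\zeta L/\delta)$ trials in its entire run. Its iterates converge strongly to $q$, and*

$$\min_{n\le N}\|\tilde Tx_n\|\le c_2L\|q\|N^{-1/\beta}.\tag{12}$$

*If $B\ge s_0I$ on $(\ker A)^\perp$ with $s_0>0$, and $\kappa=L/s_0$, then*

$$\|x_{N+1}-q\|\le2\exp(-c_3N\kappa^{-\beta})\,\|q\|.\tag{13}$$

**Proof.** Divide the run into *epochs*, starting a new one whenever $k$ is set to $1$. Within an epoch, $a$ and $R$ are constant. Every trial is made at a point $x$ with $\|\tilde Tx\|>R/2$.

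Suppose that $\zeta h(a)\|B\|\le\delta/2$. If the epoch starts at $x'$, then $\tilde Tx=\Pi(\zeta B)\tilde Tx'$, where $\Pi$ is the product of the terms $\tau_i(a)$ already used in the epoch. By Lemma 6(2), the trial step $\lambda$ satisfies

$$\lambda\|B\tilde Tx\|\le\delta R/2<\delta\|\tilde Tx\|,$$

so it is accepted. A rejection therefore requires $a<(2\zeta L/\delta)^\beta$. This bounds the number of rejections and shows that, throughout the run,

$$a\le2(2\zeta L/\delta)^\beta.\tag{14}$$

Now consider an epoch that starts within distance $\Delta$ of $q$. By (5), each of its accepted steps is at most $2\Delta/(R\sqrt{1-\delta^2})$. By (11), it contains at most $c_4a(\Delta/(\zeta R))^\beta$ accepted steps.

For fixed $a$, the value of $R$ at least halves from one epoch to the next. The values of $a$ are powers of two. Summing these two geometric series and using (14), we obtain, for all $\Delta,\varepsilon>0$:

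$(*)$ *The epochs that start within distance $\Delta$ of $q$ and have $R\ge\varepsilon$ contain at most $c_5(L\Delta/\varepsilon)^\beta$ accepted steps in total.*

Take $\Delta=\|q\|$ and $\varepsilon=\min_{n\le N}\|\tilde Tx_n\|$. The first $N$ accepted steps all belong to such epochs, which proves (12). Since $a\ge1$, Lemma 6(1) gives $P_n\le1$ on $[0,1/(2\zeta)]$. Lemma 2 then gives strong convergence.

For (13), the test (2) forces every accepted step to be at most $1/s_0$. By (11) and (14), each epoch has at most $c_6\kappa^\beta$ accepted steps. Consider the steps taken from iterates with

$$\Delta/2<\|x_n-q\|\le\Delta.$$

Apart from those in one epoch, they belong to epochs that start in this range, and such epochs have $R\ge s_0\Delta/2$. By $(*)$, there are at most $c_7\kappa^\beta$ of these steps. Taking $\Delta=2^{-j}\|q\|$ for $j=0,1,\dots$ proves (13). $\square$

**Corollary 1.** *The rate (12) is optimal. For every $N\ge1$, there is a linear problem with $A$ bounded such that, under (P), every sequence of steps in $\zeta G_l$ gives*

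$$\min_{n\le N}\|\tilde Tx_n\|\ge le^{-4-3\bar\mu}L\|q\|N^{-1/\beta}.$$

**Proof.** In Theorem 1, choose $N^{1/\beta}\le\kappa\le N^{1/\beta}/l$ and use $\|\tilde Tx\|\ge L\|x-q\|/\kappa$. $\square$

We now drop the boundedness of $A$. Part (2) below uses the classical logarithmic integral argument for non-quasi-analytic classes; see [16].

**Theorem 3 (unbounded operators).**

1. *Suppose that a linear problem satisfies*
$$\sum_{n\ge1}\|B^nq\|^{-\beta/n}=\infty.\tag{15}$$
*With $\alpha_n=\mu_n=0$, there are steps $\lambda_n\in\zeta G_l\cap(0,\zeta]$, all passing (1), for which $x_n\to q$ strongly.*
2. *Let $\{M_n\}_{n\ge0}$ be positive and log-convex, with $M_0=1$ and $\sum_{n\ge1}M_n^{-\beta/n}<\infty$. There is a linear problem with $\|B^nq\|\le M_n$ for all $n$ such that, under (P), every sequence of steps in $\zeta G_l$ gives $\inf_n\|x_n-q\|>0$.*

**Proof.** (1) By rescaling $B$, assume $\zeta=1$. It suffices to prove the following claim.

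*Starting from any error $e=P(B)q$, with $P$ a polynomial, and given $\varepsilon>0$, finitely many steps in $G_l\cap(0,1]$ that pass (1) lead to an error $e'$ with $\|Be'\|<\varepsilon$.*

Indeed, we can then halve the residual repeatedly. All steps are at most $1$, so $P_n\le1$ on $[0,1]$, and Lemma 2 applies.

*A majorant.* The ratios $\rho_n=\|B^nq\|/\|B^{n-1}q\|$ are nondecreasing by the Cauchy–Schwarz inequality. Carleman's inequality states that $\sum(t_1\cdots t_n)^{1/n}\le\mathrm e\sum t_n$ for positive $t_n$. With (15), it gives $\sum\rho_n^{-\beta}=\infty$.

Put $w=B^2e$, $d=2+\deg P$ and $\hat\rho_n=\max\{\rho_{n+d},n\}$. Cauchy condensation shows that $\sum\hat\rho_n^{-\beta}=\infty$. Since $\|B^jq\|\le\|B^{j+1}q\|/\rho_1$, there are $K,K'$ independent of $k$ with

$$\|B^kw\|\le K\|B^{k+d}q\|\le K'\hat\rho_1\cdots\hat\rho_k.$$

Define

$$\Omega(s)=\prod_{n\ge1}\max\Big\{1,\frac s{2\hat\rho_n}\Big\}\le\sum_{k\ge0}\frac{s^k}{2^k\hat\rho_1\cdots\hat\rho_k}.$$

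Then $\|\Omega(B)w\|\le2K'$.

For $J\ge1$, put $\omega_J=2^{-J/\beta}$. Let $\nu_J$ be the number of $n$ with $2^{J-1}<(8\hat\rho_n)^\beta\le2^J$. Each $\nu_J$ is finite, $\sum\nu_J2^{-J}=\infty$, and

$$\sum_J\nu_J\log_+(4\omega_Js)\le\log\Omega(s).\tag{16}$$

*The steps.* Choose $j_0\ge1$ with $2K'\omega_{j_0}\le\delta\varepsilon$. For $J\ge j_0$, let $n_J=\lfloor\nu_J/(16(D+m))\rfloor$ if this number is at least $J^2$, and let $n_J=0$ otherwise. Since $\sum J^22^{-J}<\infty$, we still have $\sum n_J2^{-J}=\infty$.

Lay out consecutive intervals from the origin: first $n_{j_0}$ of length $2^{-j_0}$, then $n_{j_0+1}$ of length $2^{-j_0-1}$, and so on. They form a locally finite partition of $[0,\infty)$ into dyadic intervals. Each dyadic interval of length $2^{-j_0}$ is thus the root of a finite binary tree whose leaves belong to the partition.

Label each root $(2^{j_0},0)$ and concatenate the schedules of these trees. A node of length $2^{-j}$ has at most $D+m$ steps of its own, each at most $\omega_j$. Every tree contains a step of size at least $h(m2^{j_0})$.

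*A bound for the products.* We show that every initial segment satisfies $\Pi(s)\le\Omega(s)$ for all $s\ge0$. Fix $s$. Call a leaf of length $2^{-J}$ *bad* if $\omega_Js>1/2$, and call its ancestors bad as well. Deleting the bad nodes' own steps leaves initial segments of schedules of trees without bad leaves. Their total product is at most $1$ by Lemma 6(1).

Fix $J$ with $n_J>0$ and $\omega_Js>1/2$. The leaves of length $2^{-J}$ are consecutive. For $0\le i\le J-j_0$, they therefore lie in at most $n_J2^{-i}+2$ nodes of length $2^{i-J}$. By (3), each such node contributes to $\log\Pi(s)$ at most

$$2(D+m)\log_+(\omega_{J-i}s)\le2(D+m)(1+2i)\log(4\omega_Js).$$

Furthermore,

$$\sum_{i=0}^{J-1}(n_J2^{-i}+2)(1+2i)\le6n_J+2J^2\le8n_J.$$

The total contribution associated with $J$ is thus at most $\nu_J\log(4\omega_Js)$. Summing over $J$ and using (16) gives $\Pi(s)\le\Omega(s)$.

*Termination.* Every error $e'=\Pi(B)e$ along the schedule satisfies $\|B^2e'\|\le2K'$. By the choice of $j_0$, the next step passes (2) as long as $\|Be'\|\ge\varepsilon$. If this continued forever, (5) would give $\sum\lambda_n^2<\infty$. But infinitely many steps are at least $h(m2^{j_0})$. This contradiction proves the claim.

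(2) Put $\rho_n=M_n/M_{n-1}$. Log-convexity gives $\rho_n\ge M_n^{1/n}$, so $\sum\rho_n^{-\beta}<\infty$. On $L^2(0,1)$, let $A$ be multiplication by $\sqrt\sigma$, and take

$$\sigma(u)=\zeta^{-1}s_*h(u),\qquad q(u)=\prod_{n\ge1}\min\Big\{1,\frac{\rho_n}{\sigma(u)}\Big\}.$$

Then $0<\sigma^kq\le M_k$, so $\|B^kq\|\le M_k$. By (7),

$$\int_0^1\log q\ge-\frac1\beta\Big(\frac{s_*}\zeta\Big)^\beta\sum_n\rho_n^{-\beta}>-\infty.$$

Jensen's inequality, Lemma 1 and (9) now give, for all $n$,

$$\|x_n-q\|\ge\exp\Big(\int_0^1\log q-3\bar\mu\Big)>0.\qquad\square$$

**Remark 1.** The lower bounds do not assume (1), while the upper bounds respect it. The test therefore costs only a constant factor in the optimal iteration count.

**Remark 2.** Song requires $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. These conditions are compatible with (12) and (13) on any fixed problem and horizon. Run Algorithm 2 with $\delta/2$, and use its first $N$ steps in Algorithm 1 with $\mu_n=0$. By continuity, sufficiently small positive $\alpha_1,\dots,\alpha_N$ preserve (1), and preserve both bounds up to a factor of two.

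## 4. Application to Split Minimization Problems

Section 4 of [1] applies Algorithm 1 to finding $x\in\operatorname{Argmin}\psi_1$ with $Ax\in\operatorname{Argmin}\psi_2$. We consider $C=\mathcal H_1$, $Q=\mathcal H_2$, $r_n\equiv r$ and

$$\psi_1=0,\qquad\psi_2(v)=\tfrac12\langle W(v-b),v-b\rangle.$$

Here $A$ is bounded, and $W$ is bounded, self-adjoint and nonnegative. Assume that the problem is solvable, with minimum-norm solution $q\ne0$. The choices of $S$, $f$, $x_0$ and $x_1$ are those of Section 2.

**Theorem 4.** *For these problems, Algorithm 2 satisfies*

$$\min_{n\le N}\psi_2(Ax_n)\le c_2\big(r^{-1}+\|W\|\big)\max\{\|A\|^2,\zeta^{-1}\}\|q\|^2N^{-1/\beta}.$$

*For each $N$ and $r$, there is such a problem with $W=I$ and $\zeta\|A\|^2\ge1$ on which, under (P), every sequence of steps in $\zeta G_l$ gives*

$$\min_{n\le N}\psi_2(Ax_n)\ge\tfrac l2e^{-8-6\bar\mu}\|A\|^2\|q\|^2N^{-1/\beta}.$$

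*In particular, the optimal order for unrestricted steps is $N^{-4/3}$.*

**Proof.** Put $E=I-(I+rW)^{-1}$. Then $(I-T_r^{F_2})v=E(v-b)$, so $\tilde Tx=A^*EA(x-q)$. The iteration is therefore that of the linear problem $(E^{1/2}A,q)$. We have $0\le E\le I$ and $W\le(r^{-1}+\|W\|)E$. Hence

$$\psi_2(Ax)\le\tfrac12(r^{-1}+\|W\|)\,\|\tilde Tx\|\,\|x-q\|,$$

and the upper bound follows from (5) and (12).

For the lower bound, multiply the operator of Corollary 1 by $\sqrt{(1+r)/r}$, and take $W=I$ and $b=Aq$. The iteration is that of Corollary 1, and $\psi_2(Ax)\ge\|A\|^2\|x-q\|^2/(2\kappa)$. Theorem 1 gives the result. $\square$

## 5. Examples

**Example 1 (the largest admissible step).** Let $l<1$, assume (P), and let $\{\alpha_n\}$ be nonincreasing. Zero weights are allowed. Take

$$B=\operatorname{diag}(1/\kappa,1),\qquad q=(1,1),\qquad\kappa\ge8/(l\delta).$$

We show that the original rule of Algorithm 1 gives $\lambda_n\le97/l$ for all $n$, however large $\zeta$ is. We may assume $\zeta\ge4$.

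The test forces $\lambda_n\le\kappa$. Since the weights are nonincreasing, (4) gives $P_n\ge\epsilon_n$. At $s=1/\kappa$, Lemma 1 then yields $P_{n+1}\le\frac43P_n+p_n\le3p_n$. Together with (3) and $\frac23P_{n+1}\le p_{n+1}\le\frac76P_{n+1}$, this gives

$$p_{n+1}(1/\kappa)\le4p_n(1/\kappa),\qquad p_{n+1}(1)\ge\tfrac13\max\{1,\lambda_n^2\}p_n(1).$$

Let $t_n=\kappa p_n(1)/p_n(1/\kappa)$, the ratio of the two coordinates of $\tilde Tu_n$. Then $t_1=\kappa$, and

$$t_{n+1}\ge\frac{\max\{1,\lambda_n^2\}}{12}\,t_n,\qquad\frac{t_n}{1+t_n}\le\frac{\|B\tilde Tu_n\|}{\|\tilde Tu_n\|}\le\frac1\kappa+t_n.$$

If $t_n\le l\delta/8$, every step up to $4/l$ passes the test. In that case $\lambda_n\ge4$ and $t_{n+1}\ge t_n$. It follows that $t_n\ge l\delta/96$ for all $n$, and (2) gives $\lambda_n\le97/l$. By Lemma 1 and (3),

$$\|x_{N+1}-q\|\ge\exp\Big(-\frac{97N}{l\kappa}-3\bar\mu\Big).$$

For small $\varepsilon$, the original rule thus needs $\Omega(\kappa\log(1/\varepsilon))$ iterations. For $\zeta\ge1$, Algorithm 2 solves the same problem in $O(\kappa^\beta\log(1/\varepsilon))$ iterations.

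**Example 2 (differentiation).** Let $A=d/dx$ on $L^2(\mathbb R)$, and let $q$ have unitary Fourier transform $e^{-|\xi|^p}$, with $p>0$. Take $\alpha_n=\mu_n=0$. *Some sequence of positive steps gives $x_n\to q$ if and only if $p\ge3/2$.*

Indeed, Stirling's formula shows that $\|B^nq\|^{1/n}$ has order $n^{2/p}$. For $p\ge3/2$, Theorem 3(1) applies with $l=1$. For $p<3/2$, restrict Plancherel's formula to $|\xi|\ge1$ and substitute $|\xi|=u^{-2/3}$. This gives

$$\|x_n-q\|^2\ge\int_0^1P_n(u^{-4/3})^2\exp(-2u^{-2p/3})\,du\ge\exp\Big(-\frac6{3-2p}\Big).$$

The last inequality follows from Jensen's inequality and (9) with $l=1$. The case $p=1$ shows that no choice of steps recovers $1/(1+x^2)$ from its derivative.

## 6. Conclusions

On linear split problems, the exponent $\beta(l)$ describes exactly what step sizes alone can achieve in Song's scheme. It gives the optimal dependence on the condition number, the optimal residual rate, and the sharp growth condition for unbounded operators. The Armijo-like test permits this acceleration, but always taking the largest admissible step can prevent it.

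The upper bounds are proved only for linear problems, and their constants have not been optimized. The lower bounds assume (P), so they do not cover persistent momentum.
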